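# A Short Convergence Proof for the Two-Step Modulus-Based Method for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song, Zheng, Lu and Vong studied a two-step modulus-based method for vertical linear complementarity problems with $\ell$ matrices. Their convergence theorem assumes entrywise ordered splittings, a scaled diagonal dominance condition and a lower bound on the parameter matrix. This note gives one short proof for all $\ell$, whose only outside tool is Banach's fixed-point theorem. For $\ell=2$, the theorem is obtained as published. For $\ell\ge3$, the published version is false as printed, and we prove it after correcting two misprints and making the lower bound strict in at least one half-step. Scalar examples show that none of the three corrections can be omitted.

**Keywords:** vertical linear complementarity problem; modulus-based method; two-step splitting; contraction

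## 1. Introduction

Given $A_1,\dots,A_\ell\in\mathbb R^{n\times n}$ and $q_1,\dots,q_\ell\in\mathbb R^n$, the vertical linear complementarity problem (VLCP) asks for vectors $z,w_1,\dots,w_\ell$ such that

$$w_i=A_iz+q_i\quad(i=1,\dots,\ell),\qquad \min\{z,w_1,\dots,w_\ell\}=0. \tag{1}$$

Modulus-based matrix splitting methods for $\ell=1$ are due to Bai [1], and their two-step form to Zhang [2]. Mezzadri [3] treated general $\ell$ by means of auxiliary variables. Song, Zheng, Lu and Vong [4] built a two-step method on his formulation and enlarged the admissible range of the parameter matrix. Formulations without auxiliary variables were given by He and Vong [5], through nested absolute values, and by Yu, Wei, Chen and Han [6]. These descriptions of [5,6] follow the account in [7].

The main result of [4] is its Theorem 11, of which Theorems 6 and 10 there are the cases $\ell=2,3$. The proof in [4], the only one known to me, is written out for $\ell=2$ and outlined for larger $\ell$. It bounds every auxiliary variable separately, applies two lemmas on matrix inverses to the resulting majorant, and distinguishes two cases for the parameter matrix. It takes the existence of the solution and the equivalence with (1) from other papers.

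Here the auxiliary variables are summed exactly, which leaves a maximum of $\ell$ simple maps. A maximum is estimated one term at a time, and one telescoping inequality covers all the terms. No estimate of a matrix inverse and no case distinction is needed, and unique solvability comes out of the same argument.

Several ingredients are known. Removing the auxiliary variables is the idea of [5,6]. Passing a contraction estimate through a maximum is standard in dynamic programming [8]. The argument with an extremal row is the one behind Varah's bound [9]. The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ is also used in [4]. The contribution of this note is the short route through (7) and Lemma 3, together with the corrections.

Section 2 simplifies the iteration, and Section 3 proves the theorem. Section 4 contains the counterexamples, and Section 5 concludes.

Inequalities, absolute values, minima and maxima are taken entrywise. We write $D_X$ for the diagonal part of $X$. The comparison matrix $\langle X\rangle$ has entries $|x_{rr}|$ on the diagonal and $-|x_{rs}|$ off it. For a vector $v>0$, put $\|y\|_v=\max_r|y_r|/v_r$. For any list $X_1,\dots,X_\ell$ of matrices or vectors, define

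$$\hat X_\ell=X_\ell,\qquad \hat X_j=\tfrac12(X_j+\hat X_{j+1})\quad(j=\ell-1,\dots,1). \tag{2}$$

The weighted sums that appear in [4] are then $\sum_{i=j}^{\ell-1}2^{\ell-i-1}X_i+X_\ell=2^{\ell-j}\hat X_j$.

## 2. The Method

Fix $\gamma>0$, a diagonal matrix $\Omega$ with positive diagonal entries, and splittings $A_i=F_i^{(t)}-G_i^{(t)}$ for $t=1,2$. Write

$$u_i=u_i(x)=A_i(|x|+x)+\gamma q_i .$$

**Method 1** ([4, Method 2]). *For $x\in\mathbb R^n$, set $x_1=x$ and $x_{\ell+1}=0$, and define the auxiliary vectors by*

$$2\Omega x_j=u_{j-1}-u_j+\Omega(|x_{j+1}|+x_{j+1})\qquad(j=\ell,\dots,2). \tag{3}$$

*Define the half-step $\Phi_t(x)$ by*

$$(\Omega+\hat F_1^{(t)})\Phi_t(x)=\hat G_1^{(t)}x+(\Omega-\hat A_1)|x|+\sum_{j=2}^{\ell}2^{2-j}\Omega|x_j|-\gamma\hat q_1 . \tag{4}$$

*Starting from $x^{(0)}$, iterate $x^{(k+1)}=\Phi_2(\Phi_1(x^{(k)}))$. The outputs $z^{(k)},w_j^{(k)}$ are obtained by putting $x=x^{(k)}$ in*

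$$\gamma z=|x|+x,\qquad \gamma w_j=\sum_{i=1}^{j}\Omega(|x_i|-x_i)+\Omega(|x_{j+1}|+x_{j+1})\quad(j=1,\dots,\ell). \tag{5}$$

Equation (4) is [4, (6)] divided by $2^{\ell-1}$. In the last term of (3), [4] prints $\gamma$ in place of $\Omega$. This is a misprint, since forming $w_{j-1}-w_j$ from (5) gives $\Omega$; see also Example 9. It has no effect when $\ell=2$.

**Lemma 2.** *Let $F=\hat F_1^{(t)}$, and consider the equation*

$$\Omega(|x|-x)=\min_i u_i(x). \tag{6}$$

*(a) The right-hand side of (4) equals $Fx+\Omega|x|-\min_i u_i(x)$, that is,*

$$R(x)=(\Omega-F)|x|+\max_i\big\{(F-A_i)(|x|+x)-\gamma q_i\big\}. \tag{7}$$

*In particular, if $\Omega+F$ is nonsingular, the fixed points of $\Phi_t$ are the solutions of (6).*

*(b) Formula (5) maps the solutions of (6) onto the solutions of (1).*

**Proof.** Put $m_j=\min\{u_j,\dots,u_\ell\}$. The identity $2\Omega x_j=u_{j-1}-m_j$ holds for $j=\ell$. Whenever it holds, taking positive and negative parts gives

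$$\Omega(|x_j|+x_j)=u_{j-1}-m_{j-1},\qquad \Omega(|x_j|-x_j)=m_j-m_{j-1}. \tag{8}$$

Inserting the first of these in (3) gives the identity for $j-1$. Hence (8) holds for $j=\ell,\dots,2$.

(a) Adding the two equations in (8) and using (2), we get
$$\hat u_{j-1}-m_{j-1}=\Omega|x_j|+\tfrac12(\hat u_j-m_j).$$
Since $\hat u_\ell=m_\ell$, the sum in (4) equals $\hat u_1-m_1$. Now substitute $\hat u_1=\hat A_1(|x|+x)+\gamma\hat q_1$ and $\hat G_1^{(t)}=F-\hat A_1$.

(b) By (8), the sum in (5) telescopes to $\gamma w_j=u_j+\Omega(|x|-x)-m_1$. If (6) holds, then $w_j=A_jz+q_j$, and $\min_jw_j=\gamma^{-1}\Omega(|x|-x)$ is nonnegative and complementary to $z\ge0$. This is (1). Conversely, given a solution of (1), put $w=\min_jw_j$ and $x=\frac\gamma2(z-\Omega^{-1}w)$. Then $|x|+x=\gamma z$ and $\Omega(|x|-x)=\gamma w$, so $x$ solves (6) and is mapped to the given solution. $\square$

## 3. Convergence Analysis

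The ordering of the splittings enters only through the following lemma.

**Lemma 3.** *Let $A_i=F_i-G_i$, where each $F_i$ has positive diagonal entries, and suppose that*

$$\langle F_j\rangle\ge\langle\hat F_{j+1}\rangle,\qquad |G_j|\le|\hat G_{j+1}|\qquad(j=1,\dots,\ell-1). \tag{9}$$

*Put $F=\hat F_1$ and $K=\langle F_\ell\rangle-|G_\ell|$. Then $|F-A_i|\le\langle F\rangle-K$ for every $i$.*

**Proof.** By (2) and (9), $|\hat G_j|\le|\hat G_{j+1}|$. Hence $|G_i|\le|G_\ell|$ for every $i$. Next,

$$|\hat F_j-F_j|=|\hat F_j-\hat F_{j+1}|=\langle\hat F_j\rangle-\langle\hat F_{j+1}\rangle\qquad(j<\ell).$$

To see this, let $a,b$ be corresponding entries of $F_j,\hat F_{j+1}$. On the diagonal, $a\ge b>0$, so $\frac12|a-b|=\frac12(a+b)-b$. Off the diagonal, $|a|\le|b|$, so $\frac12|a-b|=|b|-\frac12|a+b|$.

The triangle inequality along $\hat F_1,\hat F_2,\dots,\hat F_i,F_i$ now gives

$$|F-F_i|\le\sum_{j=1}^{\ell-1}|\hat F_j-\hat F_{j+1}|=\langle F\rangle-\langle F_\ell\rangle .$$

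Finally, $|F-A_i|\le|F-F_i|+|G_i|\le\langle F\rangle-K$. $\square$

**Theorem 4.** *Put $K^{(t)}=\langle F_\ell^{(t)}\rangle-|G_\ell^{(t)}|$. Assume that:*

*(I) every $F_i^{(t)}$ has positive diagonal entries;*

*(II) the splittings satisfy (9) for $t=1,2$;*

*(III) there is a vector $v>0$ with $K^{(t)}v>0$ for $t=1,2$;*

*(IV) $\Omega v\ge\big(D_{\hat F_1^{(t)}}-K^{(t)}\big)v$ for $t=1,2$, and for at least one $t$ the inequality is strict in every component.*

*Then (1) has exactly one solution. Method 1 is well defined and converges to this solution from every initial vector.*

**Proof.** Fix $t$, and write $F=\hat F_1^{(t)}$, $D=D_F$ and $K=K^{(t)}$. By Lemma 3, $|F-A_i|\le N:=\langle F\rangle-K$ for all $i$. Set

$$a=\langle\Omega+F\rangle v=(\Omega+N+K)v>0,\qquad b=(|\Omega-F|+2N)v\ge0 .$$

The off-diagonal entries of $F$ cancel in $a-b$, leaving

$$a-b=(\Omega-D-|\Omega-D|+2K)v=2\min\{Kv,\ (\Omega-D+K)v\}. \tag{10}$$

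By (III) and (IV), the number $\theta_t=\max_r b_r/a_r$ is at most $1$, and it is less than $1$ when (IV) is strict for $t$.

Since $|\max_ip_i-\max_ip_i'|\le\max_i|p_i-p_i'|$ and $\big||x|-|y|\big|\le|x-y|\le\|x-y\|_v\,v$, formula (7) gives

$$|R(x)-R(y)|\le\|x-y\|_v\,b. \tag{11}$$

For any vector $d$, choose a row $r$ with $|d_r|=\|d\|_v\,v_r$. The triangle inequality in that row gives

$$\big|\big((\Omega+F)d\big)_r\big|\ge\|d\|_v\,a_r. \tag{12}$$

Thus $\Omega+F$ is nonsingular. Taking $d=\Phi_t(x)-\Phi_t(y)$ and comparing (12) with (11), we obtain

$$\|\Phi_t(x)-\Phi_t(y)\|_v\le\theta_t\|x-y\|_v .$$

One of the two maps is therefore a contraction, and it has a unique fixed point $x^*$ by Banach's theorem. By Lemma 2(a), $x^*$ is the only solution of (6) and is fixed by both maps. Hence

$$\|x^{(k)}-x^*\|_v\le(\theta_1\theta_2)^k\|x^{(0)}-x^*\|_v\longrightarrow0 .$$

The outputs (5) are continuous in $x$, so Lemma 2(b) completes the proof. $\square$

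**Remark 5.** The hypotheses of [4] imply (I) and (III). They require that $F_1^{(t)},\dots,F_{\ell-1}^{(t)}$ and $A_\ell$ have positive diagonal entries, that $K^{(t)}$ be a nonsingular $M$-matrix, and that $K^{(t)}T$ be strictly diagonally dominant for a positive diagonal matrix $T$ independent of $t$.

A nonsingular $M$-matrix has positive diagonal entries. So the dominance condition is (III), with $v$ the diagonal of $T$. Moreover, corresponding diagonal entries $f,g$ of $F_\ell^{(t)},G_\ell^{(t)}$ satisfy $|f|>|g|$ and $f-g>0$. Hence $f>0$, which completes (I). The remaining $H_+$-matrix assumptions of [4] are not needed.

**Remark 6.** Conditions (II) and (IV) compare with those of [4] as follows.

- For $\ell=2$, condition (II) is the one in [4, Theorem 6], and (IV) is assumed there strictly for both $t$. That theorem follows exactly as stated.
- For $\ell=3$, condition (II) is the one in [4, Theorem 10].
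- For general $\ell$, condition (II) consists of [4, (17)] and [4, (18)], with $G_j$ on the left of (18) corrected to $G_{j-1}$. The corrected index agrees with (17) and with Theorem 10 there.
- Theorems 10 and 11 of [4] print (IV) with no strictness, although the arguments preceding them use a strict lower bound. Theorem 4 needs strictness for only one $t$.

## 4. Numerical Examples

The following examples show that the statements printed in [4] for $\ell\ge3$ need all three corrections. In each, $n=1$, $\ell=3$, $\Omega=v=1$, the two half-steps use the same splittings, and the unique solution of (1) has $z=1$. The matrices $A_i$ are positive numbers, so the $H_+$-matrix assumptions of [4] hold.

**Example 7** (equality in (IV)). Let $\gamma=1$, and let $A_i=3$, $F_i=2$, $G_i=-1$, $q_i=-3$ for all $i$. Then $K=1$, conditions (I)–(III) hold, and (IV) is an equality for both $t$. By Lemma 2,
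$$3\Phi_t(x)=3-x-2|x|,$$
so $\Phi_t(x)=1-x$ on $[0,1]$. Starting from $x^{(0)}=1$, we get $x^{(k)}=1$ and $z^{(k)}=2$ for all $k$. This contradicts Theorems 10 and 11 of [4] as printed.

**Example 8** (the index in [4, (18)]). Let $\gamma=1$, $F_i=1$, $(A_1,A_2,A_3)=(2,1,1)$ and $(q_1,q_2,q_3)=(-2,0,0)$. Then $(G_1,G_2,G_3)=(-1,0,0)$. The printed condition (18) does not involve $G_1$ and is satisfied. So are the other hypotheses, with (IV) strict. On $[0,1]$,
$$2\Phi_t(x)=2x-\min\{4x-2,\,2x\}=2-2x .$$
Again $x^{(0)}=1$ gives $z^{(k)}=2$ for all $k$.

**Example 9** (the coefficient in (3)). Let $\gamma=2$, $A_i=F_i=1$, $G_i=0$ and $(q_1,q_2,q_3)=(0,0,-1)$. All hypotheses of Theorem 4 hold. Here $x_3=1$, and (4) reads $2\Phi_t(x)=|x_2|+1$. Formula (3) gives $x_2=1$ and the correct value $z=1$. With $\gamma$ in place of $\Omega$ in the last term of (3), we get $x_2=2$ and $z^{(k)}=3/2$ for all $k\ge1$.

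## 5. Concluding Remarks

Each half-step of the method has the form $(\Omega+F)^{-1}R$, with $R$ given by the single maximum (7). Under (I)–(IV), Lemma 3 and identity (10) make the full step a contraction in a weighted maximum norm, for every $\ell$. This proves the theorem of [4] as published for $\ell=2$, and in corrected form for $\ell\ge3$, with the explicit contraction factor $\theta_1\theta_2$.
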